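# A Short Convergence Proof for a Class of Nonlinear Approximation Methods

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Reemtsen's theorem on linearization methods with exact line search for nonlinear approximation, in any norm and under arbitrarily many linear constraints. The approximating family is continuously differentiable, and the directions are bounded by a continuous radius which is positive at nonstationary points. The algorithmic map is then closed, it decreases the error at nonstationary points, and every feasible accumulation point of the iterates is stationary. The proof writes optimality of a direction as a family of closed conditions and needs no stability theory for optimization problems. The method without a radius is treated at points where its subproblem has a nonempty bounded solution set.

## 1. INTRODUCTION

**DEFINITION 1.1.** Let $Z$ associate a subset $Z(a)$ of $\mathbb R^p$ with each point $a$ of a set $E\subseteq\mathbb R^p$. We call $Z$ *closed at* $a\in E$ if $a_k\in E$, $a_k\to a$, $c_k\in Z(a_k)$, and $c_k\to c$ together imply $c\in Z(a)$. A *sequence of iterates* is a sequence in $E$ with $a_{k+1}\in Z(a_k)$.

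In Zangwill's theory [11], descent and closedness are the two properties from which the convergence of an algorithm is derived. Reemtsen [9] established both for a class of methods for the problem

$$\text{minimize } z(a)=\|f-F(a)\| \quad\text{over } a\in E=A\cap K. \tag{1.1}$$

Here $A\subseteq\mathbb R^p$ is open, $F$ maps $A$ into a real normed space $X$, and $f\in X$. In [9], $X$ is $C(T)$ with an arbitrary norm. The constraints are

$$K=\{x\in\mathbb R^p \mid s_i^Tx+r_i\ge0,\ i\in I;\ \ s_j^Tx+r_j=0,\ j\in J\}, \tag{1.2}$$

where $I$ and $J$ may be infinite, and $E\neq\varnothing$. Each method minimizes the linearized error within a ball about the current point and then searches along the resulting direction.

Most of the work in [9] goes into closedness, because the feasible set of the linearized problem moves with the current point. We avoid studying this motion. It suffices to compare a direction with the points of $K$ in the *open* ball, and the comparison with one fixed point of $K$ is visibly a closed condition.

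Section 2 states this observation. Section 3 contains the main theorem, which includes Theorem 3.1 of [9] and the convergence statement drawn from it. A companion result includes Theorem 3.2 and Corollary 3.2 of [9]. Earlier proofs are discussed in Section 4. Appendix 1 gives the complete proof of the main theorem, and Appendix 2 that of its companion. Neither relies on a result from the cited literature.

## 2. A GENERAL CLOSEDNESS CRITERION

In this section $K\subseteq\mathbb R^p$ is any closed convex set, $E$ is any subset of $K$, and $n$ is a norm on $\mathbb R^p$. Let $\varphi:E\times\mathbb R^p\to\mathbb R$ and $l:E\to[0,\infty]$ be continuous. For $a\in E$ put

$$\Omega(a)=\{h\mid a+h\in K,\ n(h)\le l(a)\}, \tag{2.1}$$

$$D(a)=\{d\in\Omega(a)\mid \varphi(a,d)\le\varphi(a,h)\text{ for all }h\in\Omega(a)\}. \tag{2.2}$$

**LEMMA 2.1.** *A vector $d\in\Omega(a)$ belongs to $D(a)$ if and only if, for every $x\in K$,*

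$$n(x-a)\ge l(a)\qquad\text{or}\qquad\varphi(a,d)\le\varphi(a,x-a). \tag{2.3}$$

*Consequently $D$ is closed at every point of $E$.*

The advantage of (2.3) over (2.2) is that $x$ ranges over a set which does not depend on $a$.

## 3. THE ALGORITHMS FOR THE APPROXIMATION PROBLEM

We return to (1.1), (1.2) and work under two assumptions, both taken from the setting of [9].

**ASSUMPTION A.1.** *$F$ has a continuous Fréchet derivative on $A$.*

The linearized error

$$\varphi(a,h)=\|f-F(a)-F'(a)h\| \tag{3.1}$$

is then continuous in $(a,h)$ and convex in $h$, and $\varphi(a,0)=z(a)$. The set of *stationary points* is

$$\Lambda=\{a\in E\mid \varphi(a,h)\ge z(a)\text{ whenever }a+h\in K\}. \tag{3.2}$$

Choose a norm $n$ and a radius $l$, and define $D$ by (2.1), (2.2), and (3.1).

**ASSUMPTION A.2.** *The radius $l:E\to[0,\infty]$ is continuous, and it is positive on $E\setminus\Lambda$. For $a\in E$ and $d\in D(a)$, the segment from $a$ to $a+d$ lies in $A$.*

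The condition on the segment makes the line search meaningful, and it is automatic if $A=\mathbb R^p$. Since $K$ is convex, the segment lies in $E$. The algorithmic map is

$$Z(a)=\{a+\alpha d\mid d\in D(a),\ \alpha\in[0,1],\ z(a+\alpha d)\le z(a+\lambda d)\text{ for all }\lambda\in[0,1]\}. \tag{3.3}$$

This is the map $SD$ of [9, (3.1)–(3.4)].

**LEMMA 3.1.** *Assume A.1 and A.2. If $a\in E\setminus\Lambda$ and $d\in D(a)$, then $z(a+\lambda d)<z(a)$ for all sufficiently small $\lambda>0$.*

Our main theorem is the following.

**THEOREM 3.1.** *Assume A.1 and A.2, and let $l$ be finite. Then:*

(a) *$Z(a)$ is a nonempty subset of $E$ for every $a\in E$;*

(b) *$z(c)<z(a)$ whenever $a\in E\setminus\Lambda$ and $c\in Z(a)$;*

(c) *$Z$ is closed at every $a\in E$;*

(d) *if $a\in E$ is an accumulation point of an infinite sequence of iterates, then $a\in\Lambda$.*

Parts (b) and (c) give the assertion of [9, Theorem 3.1], where closedness is claimed only outside $\Lambda$. Part (d) gives the convergence statement obtained there from Zangwill's theorem. Indeed, suppose the iteration is stopped on reaching $\Lambda$ and stays in a compact set $R\subseteq E$. Then it either ends at a stationary point or has accumulation points, all of them stationary.

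Without a radius, boundedness of the directions has to come from the subproblem itself.

**THEOREM 3.2.** *Assume A.1 and A.2, let $l\equiv\infty$, and let $a\in E$.*

(a) *If $I$ is finite or $F'(a)$ is injective, then $D(a)$ and $Z(a)$ are nonempty. In the injective case $D(a)$ is also bounded.*

(b) *If $a\notin\Lambda$, then $z(c)<z(a)$ for all $c\in Z(a)$.*

(c) *If $D(a)$ is nonempty and bounded, then $Z$ is closed at $a$. If, in addition, $a$ is an accumulation point of an infinite sequence of iterates, then $a\in\Lambda$.*

*Remark 3.1.* Theorem 3.2 of [9] assumes that $I$ and $J$ are finite, and that every sequence $d_k\in D(a_k)$ has an accumulation point whenever $a_k\in R$ and $a_k\to a\in R\setminus\Lambda$. Taking $a_k=a$ shows that $D(a)$ is bounded at these points, so the theorem above applies. Corollary 3.2 of [9] assumes that $F'$ has full column rank, and is covered by the injective case.

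*Remark 3.2.* Formula (3.4) of [9] does not specify the range of $\alpha$. One could also admit every $c=a+\alpha d\in E$ with $d\in D(a)$, $\alpha\in\mathbb R$, and $z(c)=\min_{0\le\lambda\le1}z(a+\lambda d)$. Both theorems hold for this reading too, with closedness asserted at nonstationary points, as in [9]. This is verified at the end of Appendix 1.

## 4. GENERAL DISCUSSION

The class considered here grew out of the algorithm of Osborne and Watson [8] for the maximum norm. Schaback [10] treated general norms with a constant radius and no constraints. Further history can be found in [9, Section 4].

The proof in [9] first shows that $a\mapsto K-a$ is a continuous point-to-set map. Theorems of Krabs [6] then give the continuity of $\Omega$ and of the optimal value of the subproblem, and hence the closedness of $D$. A lemma on line searches and a composition theorem yield the closedness of $Z$, after which Zangwill's theorem is applied. The general stability results surveyed by Hogan [5] offer a similar route. In the present proof, Lemma 2.1 replaces the stability theory, and each remaining step is one passage to the limit in an inequality.

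Problem (1.1) was later absorbed into convex composite optimization; see Burke [3]. Close to our setting is the work of Burke and Engle [4], who allow convex constraints and a variable radius for maps with finite-dimensional range. They pass to the limit in the subproblems by means of the calculus of epi-convergence [4, Lemma 3.2], and their backtracking analysis assumes a Lipschitz derivative. Malitsky and Ochs [7] minimize convex models over one fixed compact convex set, so that no moving ball occurs. Both papers cover inexact subproblem solutions and practical step size rules, which we do not treat. Their convergence theorems concern the accumulation points, whereas the theorem of [9] also asserts that $Z$ is closed.

The ingredients of our argument are classical. Contracting toward a strictly feasible point is the usual way of exploiting Slater's condition [5]. Lemma 3.1 rests on the standard convexity estimate, which also appears in [9]. The proof of Theorem 3.1(d) follows the pattern of Zangwill's argument. Appendix 2 uses the method of asymptotic directions, for which we refer to Auslender and Teboulle [1] and Bertsekas and Tseng [2]. What we contribute is the use of (2.3) and the resulting short proof.

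Finally, the radius must be a function as in A.2. An arbitrary bounded sequence of positive radii will not do, although a remark in [9, Section 4] suggests otherwise. For $E=X=\mathbb R$, $f=0$, $F(a)=a$, and $a_0=2$, the radii $2^{-k-1}$ produce $a_k=1+2^{-k}$, whose limit is not stationary.

## APPENDIX 1

*Proof of Lemma 2.1.* Every $d\in D(a)$ satisfies (2.3), since $x\in K$ and $n(x-a)<l(a)$ imply $x-a\in\Omega(a)$. Conversely, let $d\in\Omega(a)$ satisfy (2.3) for all $x\in K$. If $l(a)=0$, then $\Omega(a)=\{0\}$ and $d\in D(a)$. Otherwise take $h\in\Omega(a)$ and $0<t<1$. The point $x=a+th$ lies in $K$ and $n(x-a)<l(a)$, so $\varphi(a,d)\le\varphi(a,th)$. Letting $t\to1$ gives $d\in D(a)$.

For fixed $x$, the pairs $(a,d)$ satisfying (2.3) form a union of two closed subsets of $E\times\mathbb R^p$. The conditions $a+d\in K$ and $n(d)\le l(a)$ are closed as well. Hence $\{(a,d)\mid d\in D(a)\}$ is an intersection of closed subsets of $E\times\mathbb R^p$. ∎

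*Proof of Lemma 3.1.* As $a\notin\Lambda$, there is an $h$ with $a+h\in K$ and $\varphi(a,h)<z(a)$. For small $t>0$ we have $th\in\Omega(a)$, since $l(a)>0$. By convexity,

$$\varphi(a,d)\le\varphi(a,th)\le(1-t)z(a)+t\varphi(a,h)<z(a).$$

Differentiability and convexity now give, for small $\lambda>0$,

$$z(a+\lambda d)=\varphi(a,\lambda d)+o(\lambda)\le z(a)-\lambda\bigl(z(a)-\varphi(a,d)\bigr)+o(\lambda)<z(a).\qquad∎$$

*Proof of Theorem 3.1.* (a) Both minimizations are of continuous functions over nonempty compact sets, namely $\Omega(a)$ and $[0,1]$. The segment searched lies in $E$.

(b) This is immediate from Lemma 3.1 and (3.3).

(c) Let $a_k\to a$ in $E$, and let $c_k=a_k+\alpha_kd_k\in Z(a_k)$ converge to $c$, with $d_k$ and $\alpha_k$ as in (3.3). The $d_k$ are bounded, because $n(d_k)\le l(a_k)\to l(a)$. Along a subsequence, $d_k\to d$ and $\alpha_k\to\alpha\in[0,1]$. Then $c=a+\alpha d$, and $d\in D(a)$ by Lemma 2.1. For each $\lambda\in[0,1]$, the inequality $z(c_k)\le z(a_k+\lambda d_k)$ becomes $z(c)\le z(a+\lambda d)$ in the limit. Thus $c\in Z(a)$.

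(d) The values $z(a_k)$ are nonincreasing, since $\lambda=0$ is allowed in (3.3). They therefore all lie at or above $z(a)$. Let $d_k$ be the direction used at $a_k$. As in (c), there is a subsequence along which $a_k\to a$ and $d_k\to d\in D(a)$. Along it, for each $\lambda\in[0,1]$,

$$z(a)\le z(a_{k+1})\le z(a_k+\lambda d_k)\to z(a+\lambda d).$$

By Lemma 3.1, $a\in\Lambda$. ∎

*Proof of Remark 3.2.* The new reading enlarges $Z(a)$ within $E$ but leaves the values $z(c)$ unchanged, so only closedness needs attention. Let $a\notin\Lambda$ and $c\in E$ in the proof of (c). The limit $d\in D(a)$ is nonzero by Lemma 3.1. Hence $|\alpha_k|=n(c_k-a_k)/n(d_k)$ remains bounded along the subsequence, and again $c=a+\alpha d$ with $z(c)\le z(a+\lambda d)$ for all $\lambda\in[0,1]$. Moreover, $z(c_k)=z(a_k+\lambda_kd_k)$ for some $\lambda_k\in[0,1]$. Equality therefore holds when $\lambda$ is an accumulation point of the $\lambda_k$ along this subsequence. The same argument applies in Theorem 3.2, where the $d_k$ are shown below to be bounded. ∎

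## APPENDIX 2

*Proof of Theorem 3.2.* We begin with an observation. Suppose that $a_k\to a$ in $E$, that $h_k\in\Omega(a_k)$ satisfies $\varphi(a_k,h_k)\le z(a_k)$, and that $(h_k)$ is unbounded. Along a subsequence, $n(h_k)\to\infty$ and $e_k=h_k/n(h_k)\to e\ne0$. The triangle inequality gives $\|F'(a_k)h_k\|\le2z(a_k)$. Dividing this inequality and the constraints on $a_k+h_k$ by $n(h_k)$, we obtain in the limit

$$F'(a)e=0,\qquad s_i^Te\ge0\quad(i\in I),\qquad s_j^Te=0\quad(j\in J). \tag{$*$}$$

(a) If $F'(a)$ is injective, $(*)$ is impossible, so the observation with $a_k=a$ shows that $D(a)$ is bounded.

For existence, let $h_k$ minimize the coercive function $\varphi(a,h)+n(h)/k$ on the closed set $\Omega(a)=K-a$. Comparison with $h=0$ gives $\varphi(a,h_k)\le z(a)$. Suppose that $(h_k)$ is unbounded, and take a subsequence and a vector $e$ as above. This is already a contradiction if $F'(a)$ is injective.

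If instead $I$ is finite, then $h_k-e\in\Omega(a)$ for large $k$. Indeed, subtracting $e$ does not affect the equations or the inequalities with $s_i^Te=0$, and $s_i^Th_k\to\infty$ for each of the finitely many others. Furthermore $\varphi(a,h_k-e)=\varphi(a,h_k)$, while for large $k$

$$n(h_k-e)\le n(h_k-e_k)+n(e_k-e)=n(h_k)-1+n(e_k-e)<n(h_k).$$

This contradicts the choice of $h_k$.

So $(h_k)$ has an accumulation point $d\in\Omega(a)$. Passing to the limit in $\varphi(a,h_k)\le\varphi(a,h)+n(h)/k$ for each $h\in\Omega(a)$ shows that $d\in D(a)$. The line search along $d$ has a minimizer, so $Z(a)\ne\varnothing$.

(b) This follows from Lemma 3.1.

(c) Let $a_k\to a$ in $E$ and $d_k\in D(a_k)$, so that $\varphi(a_k,d_k)\le z(a_k)$. If $(d_k)$ were unbounded, there would be an $e\ne0$ satisfying $(*)$. For any $d\in D(a)$, the whole ray $d+te$, $t\ge0$, would then lie in $D(a)$, contrary to the hypothesis. Hence $(d_k)$ is bounded. This is the only purpose for which the proofs of Theorem 3.1(c) and (d) used the finiteness of $l$, so they apply unchanged at $a$. ∎
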